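\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{A Short Proof of Incentive Compatibility for\\ Bandit Crowdsourcing with Quality Assurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a requester who must buy a sufficiently accurate label for each of many tasks, from workers whose qualities are unknown and whose costs are private. The main theorem of Jain, Gujar, Bhat, Zoeter and Narahari states that their algorithm for this problem, CCB-S, is ex-post monotone and yields an ex-post incentive compatible, ex-post individually rational mechanism. Their proof relies on the self-resampling transformation of Babaioff, Kleinberg and Slivkins. We prove the theorem in full, in under a page and with no outside result. The requester tosses one coin and, with small probability, hires everybody for every task. This reveals all the critical bids, and truthfulness follows as in a second price auction. We also give short proofs of the accompanying bounds on learning. The high probability guarantees among them are false as originally stated. We give a counterexample and recover the original constants, up to rounding, whenever the confidence parameter is small enough.
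\end{abstract}

\section{Introduction}
Consider a shipping firm that asks a panel of forecasters each morning whether a port will close that day. The firm wants the cheapest group whose combined answer is reliable enough. It can learn how good the forecasters are only by hiring them, and it can learn their costs only by asking. A forecaster who overstates her cost changes both whom the firm hires and what the firm learns.

Jain et al.\ \cite{JAIN14} model this problem as an \emph{Assured Accuracy Bandit} (AAB). Their algorithm CCB-S hires everyone until the cheapest plausible group has been shown to be accurate, and keeps that group from then on. Their main result is that CCB-S can be implemented truthfully.

The difficulty lies in the payments. One would like to pay a worker, for each task, the highest bid at which she would still have received it. That bid depends on answers which were never purchased. In \cite{JAIN14} this difficulty is passed to a general transformation \cite{BKS15}, designed for settings such as advertising, where only one arm is pulled per round. In the AAB model, however, \emph{all the arms can be pulled at once, and doing so meets the accuracy target}. A requester who does this with small probability sees every answer, computes the payments exactly, and scales them up.

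\subsection{Contributions}
\textsc{Strategic Version (the main theorem)}
\begin{itemize}
\item Theorem \ref{thm:main} proves Theorem 5.2 and Corollary 5.3 of \cite{JAIN14}, together with the welfare guarantee that \cite{JAIN14} imports in its Theorem 5.1. The algorithm and the incentive requirements are the same as there. The randomization and the payments are different.
\item The proof consists of one comparison of two runs and one identity. It needs no payment characterization, no integral and no resampling of bids. It can be read directly after the definitions in Sections \ref{sec:model} and \ref{sec:alg}.
\end{itemize}
\textsc{Non Strategic Version (not needed for the main theorem)}
\begin{itemize}
\item The logarithmic lower bound follows from one use of the Cauchy--Schwarz inequality (Theorem \ref{thm:lower}).
\item Theorems 4.1, 4.2 and 5.4 of \cite{JAIN14}, on accuracy and on non-optimal rounds, cannot be proved as stated (Proposition \ref{prop:false}). One argument proves all three, up to rounding, for small enough confidence parameters (Theorem \ref{thm:upper}).
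\end{itemize}

\subsubsection*{Organization}
Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} gives the model and the lower bound. Section \ref{sec:ns} treats learning with known costs. Section \ref{sec:s} proves the main theorem. Sections \ref{sec:practical} and \ref{sec:summary} discuss implementation and an open question.

\section{Related Work}\label{sec:related}
\subsubsection*{Learning in Crowdsourcing}
The model and both algorithms are due to Jain et al.\ \cite{JAIN14}. Our theorem numbers and corrections refer to that arXiv text. We have not compared them with the journal version \cite{JAIN18}. Deva et al.\ \cite{DEVA21} study a non strategic variant in which the objective also depends on the qualities.

\subsubsection*{MAB Algorithms}
Logarithmic lower bounds for multi-armed bandits (MAB) go back to Lai and Robbins \cite{LAI85}, and Garivier et al.\ \cite{GMS19} give a short proof by relative entropy. We use the second moment argument of Chapman and Robbins \cite{CR51}, which suffices for the constant in \cite{JAIN14}. Our upper bound charges each exploration round to a rarely sampled worker, as in \cite{CHEN13,JAIN14}. Our counterexample applies the known fact that confidence radii of order $s^{-1/2}$ do not survive optional stopping \cite{FARRELL64,LIL14}.

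\subsubsection*{MAB Mechanisms}
Babaioff, Sharma and Slivkins \cite{BSS14} identified unobserved outcomes as the obstacle to computing payments. Babaioff, Kleinberg and Slivkins \cite{BKS15} overcome it in every single-parameter domain. They combine the payment formula of Myerson \cite{MYERSON81} and Archer and Tardos \cite{AT01}, an unbiased estimator of the integral in that formula, and a self-resampling procedure for the bids. Hartline et al.\ \cite[Section 8]{HJNZ19} obtain unbiased payments by occasionally replacing an agent's value with a uniform one.

The closest precedent for our mechanism is \cite[Section 7]{BSS14}, from which we take the idea of a random choice between the given rule and pure exploration. There exploration reveals one arm per round, payments are built from polynomials in the click probabilities, and truthfulness holds on average over the clicks. Here exploration reveals the entire realization, so Vickrey's argument \cite{VICKREY61} applies to each realization separately. Comparing two runs to prove monotonicity is the idea of \cite{JAIN14}. We organize the comparison around one exchange observation that covers all cases, including ties.

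\section{The Model}\label{sec:model}
There are $T$ binary tasks, one per round, and a set $\N=\{1,\dots,n\}$ of workers. Worker $i$ has a quality $q_i\in[1/2,1]$ and a cost $c_i\in[0,1]$ per task. This is the cost range used in the incentive definitions of \cite{JAIN14}. Write $C(S)=\sum_{i\in S}c_i$.

The \emph{success realization} $\rho\in\{0,1\}^{n\times T}$ records whether worker $i$ would answer task $t$ correctly. Its entries are independent, with $\PP(\rho_{it}=1)=q_i$. In round $t$ the requester hires a set $S^t$. The true label is then revealed, so the requester learns $\rho_{it}$ for $i\in S^t$.

\subsection{Error Probability Function}
The error of a set $S$ is a number $f_S(q)\in[0,1]$ determined by the qualities of its members. It has two properties.
\begin{itemize}
\item \emph{Monotonicity:} $f_S$ is nonincreasing in each quality.
\item \emph{Bounded smoothness:} for a continuous, strictly increasing function $h$, we have $|f_S(q)-f_S(q')|\le h(\delta)$ whenever $\max_i|q_i-q_i'|\le\delta$.
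\end{itemize}

\begin{example}\label{ex:two}
Let $n=2$ and $c_1>c_2>0$. Put $f_\emptyset=1$, and $f_S(q)=1-\max_{i\in S}q_i$ for $S\neq\emptyset$. Both properties hold, with $h(\delta)=\delta$.
\end{example}

\subsection{Assured Accuracy Bandit (AAB) Framework}
Given a threshold $\alpha$, call $S$ \emph{feasible} if $f_S(q)<\alpha$. As in \cite{JAIN14}, $\N$ is assumed feasible. The \emph{welfare} of a round is $R-C(S^t)$ if $S^t$ is feasible and $-L-C(S^t)$ otherwise, where $R,L\ge0$.

For the bounds on learning we also assume, with \cite{JAIN14}, that the cheapest feasible set $S^*$ is unique and that
\[
\Delta=\min_{S\subseteq\N}|f_S(q)-\alpha|>0,\qquad \varepsilon=h^{-1}(\Delta)>0 .
\]
A round is \emph{non-optimal} if $S^t\ne S^*$. The \emph{regret} is the total welfare lost relative to hiring $S^*$ throughout.

\subsection{Lower Bound on the Regret}
Theorem 3.1 of \cite{JAIN14} compares a limit in $T$ with an expression containing $T$, so it needs interpretation. Its proof concerns two workers and aims at the following bound.

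\begin{thm}\label{thm:lower}
In Example \ref{ex:two}, let $q=(1,1-\alpha-\Delta)$ with $0<\Delta\le\min(\alpha,\frac12-\alpha)$. Suppose that on every instance an algorithm has $o(T^a)$ non-optimal rounds in expectation, for all $a>0$. Then the number $K$ of rounds in which it hires worker $2$ under $q$ satisfies
\[
\liminf_{T\to\infty}\frac{\E K}{\ln T}\ge\frac{\alpha(1-\alpha)}{(h^{-1}(\Delta))^2}.
\]
All these rounds are non-optimal, and the regret is at least $c_2K$ if $L\ge c_1$.
\end{thm}

\begin{proof}
Fix $x\in(1-\alpha,1)$ and $\eta\in(0,1)$. Primes refer to the profile $(1,x)$, for which $\{2\}$ is optimal. Put
\[
\chi=\frac{(x-q_2)^2}{x(1-x)},\qquad k=\Big\lfloor\frac{(1-\eta)\ln T}{\chi}\Big\rfloor .
\]
The event $\{K\le k\}$ depends on worker $2$ only through her first $k$ outcomes. Their likelihood ratio $Z=d\PP/d\PP'$ has $\E'Z^2=(1+\chi)^k\le T^{1-\eta}$. By the Cauchy--Schwarz and Markov inequalities,
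\[
\PP(K\le k)^2\le T^{1-\eta}\,\PP'(K\le k)\le T^{1-\eta}\,\frac{\E'[T-K]}{T-k}\longrightarrow0 .
\]
Thus $\E K\ge(1-o(1))k$. Let $\eta\downarrow0$ and $x\downarrow1-\alpha$. Finally, under $q$ the sets $\{1\}$, $\emptyset$, $\{1,2\}$ and $\{2\}$ have regret $0$, $L-c_1$, $c_2$ and $L-c_1+c_2$ per round.
\end{proof}

\section{Non Strategic Version}\label{sec:ns}
\subsection{The CCB Algorithms}\label{sec:alg}
The two Constrained Confidence Bound algorithms of \cite{JAIN14} differ in one step, so we state them together. Given a confidence parameter $\mu\in(0,1)$, put
\[
\Lambda=\ln(2n/\mu),\qquad r_s=\sqrt{\Lambda/(2s)} .
\]
Let $\hat q_{i,s}$ be the mean of the first $s$ observed outcomes of worker $i$. After $s$ observations her confidence bounds are $\hat q_i^\pm=\hat q_{i,s}\pm r_s$. Round $1$ hires $\N$. Each later round proceeds as follows, until the algorithm commits.
\begin{enumerate}
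\item \emph{Candidate.} Let $U$ be the cheapest set with $f_U(\hat q^+)<\alpha$.
\item \emph{Test.} If $f_U(\hat q^-)\le\alpha$, \emph{commit}: hire $U$ in this and all remaining rounds.
\item \emph{Explore.} Otherwise CCB-S hires $\N$. CCB-NS hires a minimal $S\supseteq U$ with $f_S(\hat q^-)<\alpha$, or $\N$ if there is none.
\end{enumerate}
We fix three conventions that \cite{JAIN14} leaves implicit. The bounds $\hat q_i^\pm$ are clipped to the domain $[1/2,1]$. Ties in Step 1 are broken by a fixed order on sets. If no set qualifies in Step 1, then $U=\N$.

\subsection{Regret Analysis}
Put $B=\lceil2\Lambda/\varepsilon^2\rceil$ for CCB-S and $B=\lceil2n\Lambda/\varepsilon^2\rceil$ for CCB-NS. Up to rounding, these are the bounds of \cite{JAIN14}.

\begin{thm}\label{thm:upper}
For either algorithm, consider the event that every hired set is feasible and at most $B$ rounds are non-optimal. Its probability is always at least $1-\mu T$. It is at least $1-\mu$ if
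\begin{equation}\label{eq:small}
\ln\frac{2n}{\mu}\ \ge\ \frac1{2\varepsilon}\ln\frac n{\varepsilon^2}.
\end{equation}
\end{thm}

We use Hoeffding's inequality \cite{HOEFFDING63} in its maximal form. For $x>0$ and either sign,
\begin{equation}\label{eq:hoeff}
\PP\big(\pm(\hat q_{i,s}-q_i)\ge x\text{ for some }s\ge k\big)\le e^{-2kx^2}.
\end{equation}
This is the maximal inequality for the nonnegative supermartingale $\exp(\pm4xs(\hat q_{i,s}-q_i)-2sx^2)$.

\begin{proof}
For any set $S$ and any profile $z\in[1/2,1]^n$,
\begin{align}
S\text{ feasible and }z>q-\varepsilon\text{ on }S&\ \Longrightarrow\ f_S(z)<\alpha,\label{eq:one}\\
f_S(z)\le\alpha\text{ and }z<q+\varepsilon\text{ on }S&\ \Longrightarrow\ S\text{ feasible}.\label{eq:two}
\end{align}
Indeed, monotonicity lets us replace $z$ by $\min(z,q)$ in \eqref{eq:one} and by $\max(z,q)$ in \eqref{eq:two}. Smoothness then gives $|f_S(z)-f_S(q)|<\Delta$.

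Let $m=\lceil2\Lambda/\varepsilon^2\rceil$, so that $r_s\le\varepsilon/2$ for $s\ge m$. Suppose that
\begin{itemize}
\item[(i)] $|\hat q_{i,s}-q_i|<r_s+\varepsilon$ for all $i$ and all $s<T$;
\item[(ii)] for all $s\ge m$, $\hat q_{i,s}<q_i+\varepsilon/2$ for $i\in\N$, and $\hat q_{i,s}>q_i-\varepsilon/2$ for $i\in S^*$.
\end{itemize}
By (i), $\hat q^-<q+\varepsilon$ and $\hat q^+>q-\varepsilon$ throughout. Every hired set is $\N$ or has $f_S(\hat q^-)\le\alpha$, so it is feasible by \eqref{eq:two}. By \eqref{eq:one}, $S^*$ always qualifies in Step 1, so any feasible candidate equals $S^*$. In particular, the algorithm can commit only to $S^*$.

If every member of $U$ has at least $m$ observations, then (ii) and \eqref{eq:two} make $U$ feasible. Hence $U=S^*$, and it passes the test by (ii) and \eqref{eq:one}. So every use of Step 3 hires someone with fewer than $m$ observations. Counting round $1$, there are at most $m$ non-optimal rounds for CCB-S and at most $1+n(m-1)\le B$ for CCB-NS.

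By \eqref{eq:hoeff}, (ii) fails with probability at most $(n+|S^*|)\mu/(2n)$, and (i) fails at a given $(i,s)$ with probability at most $2e^{-2s(r_s+\varepsilon)^2}\le\mu/n$. The total is at most $\mu T$.

For the sharper claim, note that (i) can fail only where $r_s\le1$. There $2s(r_s+\varepsilon)^2\ge\Lambda+2\varepsilon\Lambda+2s\varepsilon^2$. Summing over $i$ and $s$, (i) fails with probability at most $\mu e^{-2\varepsilon\Lambda}/(2\varepsilon^2)$, which is at most $\mu/(2n)$ under \eqref{eq:small}. If $S^*\ne\N$, the total is at most $\mu$. If $S^*=\N$, no other set is feasible, and (i) alone suffices.
\end{proof}

For the choice $\mu=1/T$ made in \cite{JAIN14}, condition \eqref{eq:small} holds for all large $T$. The expected regret is then at most $(B+1)C(\N)+L$. For arbitrary parameters, running with $\mu/T$ in place of $\mu$ gives confidence $1-\mu$, with $\ln(2nT/\mu)$ in the bound. The next result shows that some such qualification is needed.

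\begin{proposition}\label{prop:false}
For every $\mu<1/2$ there are an instance and a round $t_0$, both independent of $T$, such that with probability greater than $\mu$ either algorithm hires an infeasible set in all rounds $t\ge t_0$.
\end{proposition}

\begin{proof}
Take Example \ref{ex:two} with $\alpha=1/4$. Both algorithms hire both workers in Step 3, so they coincide, and their decisions do not involve $T$. Run them indefinitely at $q=(3/4,3/4)$. By the law of the iterated logarithm, $\limsup_s\sqrt s\,(\hat q_{2,s}-3/4)=\infty$ almost surely. Once $\hat q_2^-\ge3/4$, the candidate is $\{2\}$ and it passes the test. So the algorithm commits almost surely. It commits to a singleton, because $\N$ is the candidate only when both upper bounds are at most $3/4$, and it then fails the test.

Hence, for some $j$ and $t_0$, the probability of committing to $\{j\}$ by round $t_0$ exceeds $\mu$. This probability is a polynomial in $q$. It therefore still exceeds $\mu$ after we lower $q_j$ and raise the other quality by a small $d>0$. The new instance meets all the assumptions, with $\Delta=d$, and $\{j\}$ is infeasible in it.
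\end{proof}

\section{Strategic Version}\label{sec:s}
\subsection{The Model}
Each worker now submits a bid $b_i\in[0,1]$, and CCB-S uses the bids as costs. Let $\A_i^t(b;\rho)$ be $1$ if CCB-S hires worker $i$ in round $t$, and $0$ otherwise. A worker's utility is her payment minus $c_i$ times the number of tasks she performs. Payments may depend only on what the requester has observed.

\begin{definition}
The rule $\A$ is \emph{ex-post monotone} if $\A_i^t(b_i,b_{-i};\rho)$ is nonincreasing in $b_i$ for all $i$, $t$, $b_{-i}$ and $\rho$.
\end{definition}

\begin{definition}
A mechanism is \emph{ex-post incentive compatible} if, for all $i$, $c_i$, $b_{-i}$ and $\rho$, the bid $b_i=c_i$ maximizes the expected utility of worker $i$. As in \cite{BKS15}, the expectation is over the mechanism's own coins only. It is \emph{ex-post individually rational} if a truthful worker has nonnegative utility for all $b_{-i}$, all $\rho$ and all outcomes of those coins.
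\end{definition}

\subsection{The Mechanism}
The \emph{critical bid} of worker $i$ for task $t$ is
\[
\theta_i^t=\sup\{x\in[0,1]:\A_i^t(x,b_{-i};\rho)=1\},\qquad\sup\emptyset=0 .
\]
It does not depend on $b_i$. Given $p\in(0,1)$, the mechanism $\M_p$ collects the bids and tosses one coin.
\begin{itemize}
\item With probability $1-p$, it runs CCB-S and pays each worker her bid for each task she performs.
\item With probability $p$, it holds an \emph{audit}, hiring $\N$ in all $T$ rounds. It has then seen all of $\rho$, and so knows every $\theta_i^t$. It pays worker $i$
\[
T+\frac{1-p}{p}\sum_{t=1}^T(\theta_i^t-b_i)_+,\qquad\text{where }y_+=\max(y,0).
\]
\end{itemize}

\subsection{Analysis of $\M_p$}
\begin{thm}[Main theorem]\label{thm:main}\mbox{}
\begin{itemize}
\item[(a)] The CCB-S allocation rule is ex-post monotone.
\item[(b)] For every $p\in(0,1)$, $\M_p$ is ex-post incentive compatible and ex-post individually rational.
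\item[(c)] If $0<\gamma<1$ and $p\le\gamma/T$, then for every $\rho$ the expected welfare of $\M_p$ falls short of the welfare of CCB-S by at most $\gamma n$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $i$, $b_{-i}$ and $\rho$, and drop them from the notation.

(a) Run CCB-S with bids $x<x'$ for worker $i$. Until one run commits, both hire everybody. They therefore choose their candidates $U$ and $U'$ from the same family and apply the same test. Raising the bid adds $x'-x$ to the cost of each set containing $i$ and changes no other cost. Hence
\[
U=U',\qquad\text{or else}\qquad i\in U\ \text{ and }\ i\notin U'.
\]
Consider the first round, if any, in which a run commits. If $U=U'$, both commit and the runs agree forever. Otherwise, either the low bid run commits to $U$ and hires $i$ in every round, or the high bid run commits to $U'$ and never hires $i$ again. In all cases $\A^t(x)\ge\A^t(x')$ for every $t$.

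(b) By (a), $\A^t(x)=1$ for $x<\theta^t$ and $\A^t(x)=0$ for $x>\theta^t$. Thus
\begin{equation}\label{eq:thr}
(\theta^t-x)_+=(\theta^t-x)\,\A^t(x)\qquad\text{for all }x\in[0,1].
\end{equation}
A worker with cost $c$ who bids $x$ therefore has expected utility
\begin{align*}
&(1-p)\sum_t(x-c)\A^t(x)+pT(1-c)+(1-p)\sum_t(\theta^t-x)\A^t(x)\\
&\qquad=pT(1-c)+(1-p)\sum_t(\theta^t-c)\,\A^t(x).
\end{align*}
Each term of the last sum is at most $(\theta^t-c)_+$, and by \eqref{eq:thr} the bid $x=c$ attains this value. Whichever way the coin falls, she is paid at least her bid per task, which gives individual rationality.

(c) Since $\N$ is feasible and $C(\N)\le n$, an audit loses at most $n$ in welfare per round. The expected loss is at most $pTn\le\gamma n$.
\end{proof}

\noindent\emph{Remark.} Part (a) is exactly the hypothesis under which \cite{JAIN14} invokes \cite{BKS15}, so it also validates the payments chosen there. Parts (b) and (c) show that the transformation is not needed.

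\subsubsection*{Regret Analysis}
An audit hires only the feasible set $\N$. So under truthful bidding, the accuracy guarantee of Theorem \ref{thm:upper} passes to $\M_p$ with no loss of confidence. With $\mu=1/T$ and $p=\gamma/T$, and under \eqref{eq:small}, the expected regret of $\M_p$ is at most
\[
\left(\left\lceil\frac{2\ln(2nT)}{(h^{-1}(\Delta))^2}\right\rceil+1\right)C(\N)+L+\gamma n .
\]

\section{Practical Aspects}\label{sec:practical}
Critical bids are needed only after an audit, and finding them is a finite computation. Given $\rho$, the family in Step 1 of each round is known and does not depend on the bids. As $b_i$ rises, that round's candidate changes at most once, where the best set containing $i$ ties with the best set omitting $i$. Every $\theta_i^t$ is therefore $0$, $1$, or one of fewer than $T$ such values.

The audit is less general than the transformation of \cite{BKS15}. It requires that everyone can be hired at once, and it simulates the rule offline at other bids, whereas that transformation evaluates the rule only once. Both make rare but large payments. We do not revisit the approximate algorithms or the simulations of \cite[Section 6]{JAIN14}.

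\section{Summary and Future Work}\label{sec:summary}
The truthfulness of CCB-S rests on two facts. A higher bid can change a candidate only by removing the bidder from it, and a requester who hires everyone learns every critical bid. It would be interesting to know whether a shorter audit, ending once all critical bids are determined, can substantially reduce the variance of the payments at the same welfare loss.

\end{document}
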